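# When One Sum Suffices: A Short Proof of the Phase Transition in Convergence Rates for Kernel Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lu and Yu showed that the small-noise convergence rate of the Tikhonov estimator for the kernel of an integral operator has a phase transition in the roughness of the input data. We give a short, self-contained proof of their theorem. One interchange of summation, applied to signal and noise together, shows that the mean-squared error is comparable to a single finite sum. The two regimes then correspond to the divergence and the convergence of a sum of powers. The argument covers both smoothness classes and every regularization exponent at once. It needs no effective dimension, no maximization of filter functions, and no separate estimates for low and high frequencies.

## 1. Introduction

Many nonlocal models are specified by a kernel $\phi$ through an integral operator

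$$R_\phi[u](x)=\int_{\mathcal S}\phi(y)\,g[u](x,y)\,dy,\qquad x\in\Omega, \tag{1.1}$$

where $g$ is known and $\mathcal S,\Omega\subset\mathbb R$ are bounded. Estimating $\phi$ from inputs and noisy outputs is a linear inverse problem whose forward operator $\mathcal A$ depends on the inputs. Rougher inputs typically slow the decay $\lambda_k\asymp k^{-\gamma}$ of the eigenvalues of $\mathcal A^\top\mathcal A$.

Wang, Lu and Yu [8, Theorem 3.4] quantified the effect on the Tikhonov estimator with penalty operator $(\mathcal A^\top\mathcal A)^{-s}$. For a kernel of smoothness $\beta$, their rate improves as $\gamma$ decreases to $\beta/(s+1)$ and worsens beyond that point. This paper asks: *can one computation account for both regimes, for both classes of kernels, and for both bias and variance?*

**Related work.** The proof in [8, Appendix B] consists of three separate estimates. The variance is bounded through the effective dimension, which is in turn estimated with an eigenvalue counting function. The bias on a Sobolev ball is bounded by maximizing an auxiliary function in each regime. The bias of a power-law kernel is bounded by splitting a series, again in each regime.

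Two earlier analyses contain large parts of the result. Lang and Lu [5] obtain two-sided rates for power-law kernels when $\gamma>1$, by estimating the series in the critical-point equation for the regularization parameter. Our starting point, the standard identity (A.2), appears in both [5] and [8]. Knapik, van der Vaart and van Zanten [4, Theorem 4.1] treat Sobolev balls in a Bayesian setting that corresponds to $s\gamma>1$. Their series lemmas [4, Section 8] offer another route to the theorem, with separate arguments for Sobolev balls and for regularly varying sequences. Like them, we compare the denominator of the estimator with the larger of its two terms.

Measuring smoothness by spectral tails is classical; see Neubauer [6] in regularization theory, and Rivoirard [7] and Hohage and Weidling [3] for white-noise models. Summing the bias by parts against these tails is also known. Albani et al. [1, Proposition 2.3] do so for general filters below saturation. Closest to our argument is Ermakov [2, proof of Theorem 2.3], who does so for Pinsker's filter and finds the same three cases as below. In [1, 2] the device is applied to the bias, and the noise is handled separately.

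**Main results.** Put $q=(s+1)\gamma$, and let $n$ be an integer with $\lambda^2\asymp n^{-q}$, where $\lambda$ is the regularization parameter. We show that

$$\mathbb E\big[\|\hat\phi_\lambda-\phi_*\|_2^2\mid\mathcal A\big]\ \lesssim\ \sum_{j=1}^n\Big(\sigma^2j^{\gamma}+n^{-2q}\,j^{2(q-\beta)-1}\Big).$$

The reason is that signal and noise enter the $k$-th coefficient of the error over the same denominator. The inverse square of that denominator is comparable to $\sum_{j\le\min(k,n)}j^{2q-1}$, so one interchange of the sums over $j$ and $k$ handles both. The theorem of [8] follows by making the two contributions equal (Theorem 3.4).

**Contributions.** The rates are those of [8], and the tools are elementary and known. What we add is the following.

(1) We replace the three estimates of [8] by one (Lemma A.1). It involves no source condition and no case distinction.

(2) We need only $\gamma>1/(2s+1)$, which is necessary for a finite error, in place of $\gamma>1/(s+1)$.

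(3) Our estimate is two-sided. It therefore also identifies the order of the parameter that minimizes the error itself (Proposition 3.5). For power-law kernels with $\gamma>1$, this conclusion is due to [5].

**Notation.** We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. Constants may depend on $\gamma,\beta,s$, the sample size $M$, and the constants in Assumption 2.1 and Definition 3.1. They never depend on $\sigma$, $\lambda$, a summation index, or the particular kernel in a class.

Comparison with an integral gives, for fixed $a>0$ and all integers $m\ge1$,

$$\sum_{j=1}^m j^{a-1}\asymp m^{a},\qquad \sum_{k\ge m}k^{-a-1}\asymp m^{-a}. \tag{1.2}$$

The ratio of the two sides lies between $1$ and $1/a$ in the first relation, and between $1/a$ and $1+1/a$ in the second. The proofs use no result from the papers cited above.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. Appendix A proves the main theorem. Appendix B proves the supplementary statement on sharpness.

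## 2. Mathematical framework

### 2.1. Problem setting

We use the model of [8]. The inputs $u_1,\dots,u_M$ define a bounded operator

$$\mathcal A:L^2(\mathcal S)\to\mathbb Y=L^2(\Omega)^{\oplus M},\qquad \mathcal A\phi=(R_\phi[u_m])_{m=1}^M,$$

where the inner product of $\mathbb Y$ is averaged over the $M$ components. The data are $\mathbf b=\mathcal A\phi_*+\boldsymbol\varepsilon$, with Gaussian white noise $\boldsymbol\varepsilon$ of level $\sigma$. That is, for each $\mathbf f\in\mathbb Y$ we observe $\langle\mathbf b,\mathbf f\rangle=\langle\mathcal A\phi_*,\mathbf f\rangle_{\mathbb Y}+\langle\boldsymbol\varepsilon,\mathbf f\rangle$, where

$$\mathbb E[\langle\boldsymbol\varepsilon,\mathbf f\rangle\mid\mathcal A]=0,\qquad \mathbb E[\langle\boldsymbol\varepsilon,\mathbf f\rangle^2\mid\mathcal A]=\frac{\sigma^2}{M}\|\mathbf f\|_{\mathbb Y}^2. \tag{2.1}$$

The normal operator $\mathcal A^\top\mathcal A$ is compact. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, and let $\{\psi_k\}$ be a corresponding orthonormal eigenbasis of $\ker(\mathcal A^\top\mathcal A)^\perp$.

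### 2.2. Tikhonov regularized estimator

Fix $s\ge0$ and let $\mathcal C=(\mathcal A^\top\mathcal A)^{-s}$. For $\lambda>0$, the estimator is

$$\hat\phi_\lambda=(\mathcal A^\top\mathcal A+\lambda^2\mathcal C)^\dagger\mathcal A^\top\mathbf b=\sum_{k\ge1}\frac{\lambda_k^s\,\langle\mathbf b,\mathcal A\psi_k\rangle}{\lambda_k^{s+1}+\lambda^2}\,\psi_k . \tag{2.2}$$

For white-noise data, the operator formula is understood as this series. We denote the mean-squared error in $L^2(\mathcal S)$ by

$$e(\lambda)=\mathbb E\big[\|\hat\phi_\lambda-\phi_*\|_2^2\mid\mathcal A\big].$$

### 2.3. Operator spectral decay

The roughness of the inputs enters only through the following hypothesis.

**Assumption 2.1** (Operator spectral decay). There are $\gamma>1/(2s+1)$ and $0<\underline c\le\overline c$ such that $\underline c\,k^{-\gamma}\le\lambda_k\le\overline c\,k^{-\gamma}$ for all $k\ge1$.

This includes the range $\gamma>1/(s+1)$ of [8]. It gives $\sum_k\lambda_k^{2s+1}<\infty$. By (2.1), the coefficients in (2.2) then have summable second moments, so the series converges in $L^2(\mathcal S)$ almost surely.

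## 3. Convergence analysis in the small-noise limit

For a kernel $\phi=\sum_kc_k\psi_k$, we call $\tau_j=\sum_{k\ge j}c_k^2$ its $j$-th *tail*.

**Definition 3.1** (Smoothness classes [8]). Given $\mathcal E,a_1,a_2>0$, the Sobolev-ball class, the power-law class and their smoothness exponents $\beta$ are

$$\begin{aligned}
\mathcal F_{\rm Sob}^{\tilde\beta}&=\Big\{\phi:\ \sum_{k\ge1}k^{2\tilde\beta}c_k^2\le\mathcal E\Big\}, &\qquad \beta&=\tilde\beta>0,\\
\mathcal F_{\rm pow}^{\tilde\beta}&=\big\{\phi:\ a_1k^{-\tilde\beta}\le|c_k|\le a_2k^{-\tilde\beta}\text{ for all }k\big\}, &\qquad \beta&=\tilde\beta-\tfrac12>0.
\end{aligned}$$

In [8], $\beta$ is introduced as the supremum of those $\mu$ for which $\sum_kk^{2\mu}c_k^2$ is finite throughout the class. This gives the same values. For the power-law class, the sum converges exactly when $\mu<\tilde\beta-\frac12$. For the ball, any $\mu>\tilde\beta$ is ruled out by a small multiple of $c_k=k^{-\mu-1/2}$.

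The two regimes depend on these classes only through their tails.

**Lemma 3.2** (Tails). *On either class, $\tau_j\lesssim j^{-2\beta}$. On the power-law class, $\tau_j\asymp j^{-2\beta}$.*

*Proof.* On the ball, $j^{2\beta}\tau_j\le\sum_{k\ge j}k^{2\beta}c_k^2\le\mathcal E$. On the power-law class, $c_k^2\asymp k^{-2\beta-1}$, and (1.2) applies. ∎

**Assumption 3.3** (Source condition). The kernel $\phi_*=\sum_kc_k\psi_k$ lies in $\mathcal F_{\rm Sob}^{\tilde\beta}$ or in $\mathcal F_{\rm pow}^{\tilde\beta}$.

**Theorem 3.4** (Small-noise convergence rates; Wang, Lu and Yu [8]). *Let $s\ge0$, and suppose that (2.1) and Assumptions 2.1 and 3.3 hold. Then, as $\sigma\to0$,*

$$e(\lambda_*)\lesssim
\begin{cases}
\sigma^{\frac{4\beta}{2\beta+\gamma+1}}, & \gamma>\beta/(s+1),\quad\text{with }\lambda_*\asymp\sigma^{\frac{(s+1)\gamma}{2\beta+\gamma+1}},\\[6pt]
\sigma^{\frac{4(s+1)}{(2s+3)+1/\gamma}}, & \gamma<\beta/(s+1),\quad\text{with }\lambda_*\asymp\sigma^{\frac{s+1}{(2s+3)+1/\gamma}}.
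\end{cases} \tag{3.1}$$

*Here $\lambda_*$ may be any parameter of the indicated order, so the bounds also hold for $\inf_{\lambda>0}e(\lambda)$.*

*At $\gamma=\beta/(s+1)$ the two lines coincide. The common bound then holds on the Sobolev ball, and it holds with an extra factor $|\log\sigma|$ on the power-law class.*

The proof is in Appendix A. In the terminology of [8], the first line is the under-rough regime and the second is the over-rough regime.

In [8], the optimal parameter is found by minimizing an upper bound for the error. The next result shows that minimizing the error itself leads to the same order.

**Proposition 3.5** (Optimality of the parameter). *In the setting of Theorem 3.4, let $\gamma\ne\beta/(s+1)$. Let $\bar e(\lambda)$ be either $e(\lambda)$ for a fixed power-law kernel, or the supremum of $e(\lambda)$ over the Sobolev ball. As $\sigma\to0$, $\inf_\lambda\bar e(\lambda)$ has exactly the order in (3.1). Moreover, every $\lambda$ with $\bar e(\lambda)\le2\inf\bar e$ satisfies $\lambda\asymp\lambda_*$.*

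The proof is in Appendix B. The supremum over the ball cannot be dropped: for $\phi_*=0$, the error is decreasing in $\lambda$.

**Remark 3.6** (Range of $\gamma$). If $0<\gamma\le1/(2s+1)$, then $\sum_k\lambda_k^{2s+1}=\infty$, and the series (A.2) for the error diverges for all $\sigma,\lambda>0$. The range of $\gamma$ in Assumption 2.1 therefore cannot be enlarged.

## 4. Discussion and conclusion

The phase transition of [8] is the change from divergence to convergence of the series $\sum_jj^{2(q-\beta)-1}$, where $q=(s+1)\gamma$. The logarithm at the threshold comes from the harmonic series.

Two observations remove the other steps of the original proof. First, the two smoothness classes obey the same tail bound, so they need no separate bias estimates. Second, over the common denominator, the noise behaves like one more power-law sequence, with squared coefficients of order $\sigma^2k^{-(2s+1)\gamma}$. The computation that handles the signal therefore handles the noise as well.

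The second observation also explains the wider range of $\gamma$. The condition $\gamma>1/(s+1)$ is what makes the effective dimension finite, and that quantity no longer appears.

## Appendix A. Proof of Theorem 3.4

Set $q=(s+1)\gamma$. For $0<\lambda\le1$, let $n=\lceil\lambda^{-2/q}\rceil$, so that $\lambda^2\asymp n^{-q}$. We first express the error through the tails of the kernel.

**Lemma A.1** (The error as one finite sum). *Under (2.1) and Assumption 2.1, for every $\phi_*=\sum_kc_k\psi_k$ in $L^2(\mathcal S)$, every $\sigma>0$ and every $0<\lambda\le1$,*

$$e(\lambda)\asymp\sum_{j=1}^n\big(\sigma^2j^\gamma+n^{-2q}j^{2q-1}\tau_j\big). \tag{A.1}$$

*Proof.* By (2.2), the $k$-th coefficient of $\hat\phi_\lambda-\phi_*$ is

$$\frac{\lambda_k^s\langle\boldsymbol\varepsilon,\mathcal A\psi_k\rangle-\lambda^2c_k}{\lambda_k^{s+1}+\lambda^2}.$$

Since $\|\mathcal A\psi_k\|_{\mathbb Y}^2=\lambda_k$, Parseval's identity and (2.1) give

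$$e(\lambda)=\sum_{k\ge1}\frac{w_k}{(\lambda_k^{s+1}+\lambda^2)^2},\qquad w_k=\frac{\sigma^2}{M}\lambda_k^{2s+1}+\lambda^4c_k^2. \tag{A.2}$$

We have $\lambda_k^{s+1}+\lambda^2\asymp k^{-q}+n^{-q}\asymp\min(k,n)^{-q}$. Applying (1.2) and interchanging two sums of nonnegative terms, we obtain

$$e(\lambda)\asymp\sum_{k\ge1}w_k\min(k,n)^{2q}\asymp\sum_{k\ge1}w_k\sum_{j=1}^{\min(k,n)}j^{2q-1}=\sum_{j=1}^nj^{2q-1}\sum_{k\ge j}w_k .$$

Finally, $w_k\asymp\sigma^2k^{\gamma-2q}+n^{-2q}c_k^2$, and $2q-\gamma=(2s+1)\gamma>1$. So (1.2) gives

$$\sum_{k\ge j}w_k\asymp\sigma^2j^{\gamma+1-2q}+n^{-2q}\tau_j,$$

and (A.1) follows. ∎

*Proof of Theorem 3.4.* Put $r=\min(\beta,q)$.

**The two regimes.** Lemmas A.1 and 3.2 give

$$e(\lambda)\lesssim\sigma^2n^{\gamma+1}+n^{-2q}\sum_{j=1}^nj^{2(q-\beta)-1}. \tag{A.3}$$

The sum is of order $n^{2(q-\beta)}$ if $q>\beta$, and of order $1$ if $q<\beta$. In both cases,

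$$e(\lambda)\lesssim\sigma^2n^{\gamma+1}+n^{-2r}. \tag{A.4}$$

The two terms are equal at $N=\sigma^{-2/(2r+\gamma+1)}$. Take $\lambda_*\asymp N^{-q/2}$. For small $\sigma$ we then have $\lambda_*\le1$ and $n\asymp N$, so

$$\lambda_*\asymp\sigma^{\frac{q}{2r+\gamma+1}},\qquad e(\lambda_*)\lesssim N^{-2r}=\sigma^{\frac{4r}{2r+\gamma+1}}.$$

For $r=\beta$ this is the first line of (3.1), and for $r=q=(s+1)\gamma$ it is the second.

**The transition point.** If $q=\beta$, the sum in (A.3) is at most $1+\log n$. With the same $\lambda_*$, this costs a factor $|\log\sigma|$. On the Sobolev ball, we have instead

$$\sum_{j=1}^nj^{2\beta-1}\tau_j\le\sum_{k\ge1}c_k^2\sum_{j=1}^kj^{2\beta-1}\lesssim\sum_{k\ge1}k^{2\beta}c_k^2\le\mathcal E,$$

so (A.1) gives (A.4) with no loss. ∎

## Appendix B. Proof of Proposition 3.5

We keep the notation $q,r,n,N$ of Appendix A.

**Lower bound.** For $\lambda\le1$, we claim that (A.4) can be reversed:

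$$\bar e(\lambda)\gtrsim\sigma^2n^{\gamma+1}+n^{-2r}=N^{-2r}\Big[(n/N)^{\gamma+1}+(N/n)^{2r}\Big]. \tag{B.1}$$

For a power-law kernel, Lemmas A.1 and 3.2 are two-sided, and hence so are (A.3) and (A.4).

The Sobolev ball contains $\mathcal E^{1/2}m^{-\beta}\psi_m$ for each $m\le n$. This kernel has $\tau_j=\mathcal Em^{-2\beta}$ for $j\le m$, so (A.1) gives

$$\bar e(\lambda)\gtrsim\sigma^2n^{\gamma+1}+n^{-2q}m^{2(q-\beta)}.$$

Taking $m=n$ if $q>\beta$, and $m=1$ if $q<\beta$, proves (B.1).

For $\lambda>1$, the term $k=1$ of (A.2) is at least $c_1^2/(1+\overline c^{\,s+1})^2$. On the power-law class $c_1^2\ge a_1^2$, and on the ball we may take $c_1^2=\mathcal E$. Hence $\bar e(\lambda)\gtrsim1$ for $\lambda>1$.

**Location of the minimum.** The bracket in (B.1) is at least $1$. Together with Theorem 3.4, whose constants are uniform on each class, the lower bounds give $\inf\bar e\asymp N^{-2r}$ for small $\sigma$.

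Now suppose that $\bar e(\lambda)\le2\inf\bar e$. Since $N^{-2r}\to0$, we must have $\lambda\le1$ once $\sigma$ is small. The bracket in (B.1) is then bounded above, which forces $n\asymp N$. Thus $\lambda\asymp N^{-q/2}\asymp\lambda_*$. ∎
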